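# Offline Pricing under Local Differential Privacy with Unknown Smoothness and Exploration: Minimax Regret with and without Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline contextual pricing under covariate shift and $\varepsilon$-local differential privacy (LDP), $\varepsilon\le1$, in the model of Mun, Xu and Fan. The reward is $\beta$-Hölder with $\beta\in[\beta_0,1]$, the logged prices cover an optimal price with coefficient $\zeta$, and the transfer exponent $\alpha$ is known. The learner knows only that $(\beta,\zeta)$ lies in a given set. For every such set we determine the minimax regret up to logarithmic factors, both for sequentially interactive protocols and for non-interactive protocols with shared randomness.

For a single pair, both rates are $(\zeta^2n\varepsilon^2)^{-\beta/(2\beta+2\alpha+2d+2)}$, where $d$ is the context dimension. In general a second term combines the smoothness $\beta$ of one candidate with the exploration coefficient of a candidate of smoothness $\beta'>\beta$. In this term $d$ is replaced by $0$ with interaction, and by $\min\{\max(d/2,d-\beta),\,d/2+\beta/(2\beta')\}$ without it. Thus interaction changes no exponent when the parameters are known, but two rounds can give a polynomial gain on a union of two classes, one of which has polynomially small exploration.

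## 1 Introduction

**Data-generating Process** We work in the model of Mun, Xu and Fan [19]. Each of $n$ sellers holds a context $X_i\in\mathcal X=[0,1]^d$, $d\ge1$, a price $T_i\in\mathcal T=[0,1]$ and a reward $Y_i\in[0,1]$. These records are i.i.d. with law $D$. We write $\mu$ for the law of $(X,T)$ and $P$ for the law of $X$. Logging is unconfounded, so the dose–response function $f:\mathcal X\times\mathcal T\to[0,1]$ satisfies $\mathbb E[Y\mid X,T]=f(X,T)$.

A policy $\pi$ is deployed in a market with context law $Q$. Its regret is
$$\mathrm{Reg}(\pi)=\int\big(f^*(x)-f(x,\pi(x))\big)\,Q(dx),\qquad f^*(x)=\max_t f(x,t).$$
Distances are in the sup norm, and $B_h(x)$ is the closed ball. Fix $C_{\rm H}>0$, $C_\alpha\in(0,1]$, $\alpha\ge0$ and $\beta_0\in(0,1)$. The following conditions are those of [19], with the transfer condition imposed up to radius one.

**Assumption 1** (Hölder continuity). $|f(z)-f(z')|\le C_{\rm H}\|z-z'\|^\beta$ for all $z,z'\in\mathcal X\times\mathcal T$.

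**Assumption 2** (Transfer exponent [15]). $P(B_h(x))\ge C_\alpha h^\alpha Q(B_h(x))$ for all $x\in\operatorname{supp}Q$ and $h\in(0,1]$.

**Assumption 3** (Exploration). Every $x\in\operatorname{supp}P$ has an optimal price $t^\dagger(x)$ such that
$$\mu\big(B_h(x)\times[t^\dagger(x)-h,t^\dagger(x)+h]\big)\ge2\zeta h\,P(B_h(x))\quad\text{for all }h\in(0,1/2].$$

Let $\mathcal F(\beta,\zeta)$ be the class of instances $(D,Q,f)$ satisfying these assumptions.

**Private Off-policy Learning with Unknown Parameters** A kernel $M$ is $\varepsilon$-LDP if $M(\cdot\mid z)\le e^\varepsilon M(\cdot\mid z')$ for all records $z,z'$. Seller $i$ sends one report through such a kernel $M_i$. In a *non-interactive* (NI) protocol, $M_i$ may depend only on a public random seed that is independent of the data. In a *sequentially interactive* (SI) protocol, it may also depend on the earlier reports. The policy $\hat\pi$ is computed from the seed and the reports.

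Let $\Lambda\subset[\beta_0,1]\times(0,1]$ be any nonempty set of candidate pairs, which may depend on $n$ and $\varepsilon$. For $\bullet\in\{\mathrm{SI},\mathrm{NI}\}$, define
$$\mathcal R_\bullet(\Lambda)=\inf_{\bullet\text{ protocols},\ \hat\pi}\ \ \sup_{(\beta,\zeta)\in\Lambda}\ \sup_{\mathcal F(\beta,\zeta)}\mathbb E\,\mathrm{Reg}(\hat\pi).$$
Throughout, $\varepsilon\in(0,1]$ and $N:=n\varepsilon^2\ge N_0$. The threshold $N_0$ and the constants in $\lesssim$ and $\asymp$ depend only on $(d,\alpha,C_{\rm H},C_\alpha,\beta_0)$.

**Previous Approaches** Mun, Xu and Fan [19] prove the non-private rate $(\zeta n)^{-\beta/(2\beta+\alpha+d+1)}$, using a bandwidth tuned to $(\beta,\zeta)$. Under LDP they give a non-interactive lower confidence bound, but no regret bound. Local privacy is known to double the dimension in such exponents, in classification [2] and in Lipschitz bandits with finitely many arms [18].

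Unknown smoothness costs at most logarithmic factors in transfer classification [15] and in locally private density estimation [4]. Decision problems can be harder. Adaptation fails in online contextual bandits [11], and Lee et al. [16] show that offline model selection among linear classes cannot balance approximation, complexity and coverage at once. Khan and Randrianarisoa [14] find the limits of adaptive confidence sets for densities under non-interactive LDP.

Interaction is known to help in some fixed problems, such as masked parities [13] and the quadratic functional [5]. We know of no earlier determination of the regret over unions of classes in the present model, under either kind of protocol.

**Our Contribution** Define
$$\psi(\beta,\zeta,\bar d)=(1\vee\zeta^2N)^{-\frac{\beta}{2(\beta+\alpha+\bar d+1)}},$$
$$d_{\rm SI}(\beta,\beta')=0,\qquad d_{\rm NI}(\beta,\beta')=\min\Big\{\max\Big(\frac d2,\ d-\beta\Big),\ \frac d2+\frac{\beta}{2\beta'}\Big\}.$$
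Theorems 2 and 3 show that, up to logarithmic factors, $\mathcal R_\bullet(\Lambda)$ equals
$$\Psi_\bullet(\Lambda)=\sup_{(\beta,\zeta)\in\Lambda}\psi(\beta,\zeta,d)\ \ \vee\sup_{\substack{(\beta,\zeta),(\beta',\zeta')\in\Lambda\\ \beta<\beta'}}\psi\big(\beta,\zeta',d_\bullet(\beta,\beta')\big),\tag{1}$$
where an empty supremum is zero.

The first term is the rate for known parameters, and standard arguments give it. Our contribution is the second term. It is the cost of deciding whether a rarely logged price can be trusted on the evidence of neighbouring contexts. When it dominates, no private method can match on the union the regret that tuned pessimism attains on its parts. The main step is the non-interactive lower bound, which compares two mixtures under arbitrary mechanisms.

## 2 Pricing policy with interaction

The policy uses the roughest candidate class that the data do not refute, in the spirit of Lepskii [17]. Everything up to Proposition 1 is shared with Section 3.

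**Discretization.** Cut $[\beta_0,1]$ into $\lceil\log N\rceil$ intervals of equal length. For each interval containing the smoothness of some pair in $\Lambda$, record its left endpoint and the infimum of the corresponding $\zeta$. This gives $\Lambda'=\{(\beta_j,\zeta_j)\}_{j\le J}$ with $\beta_1<\dots<\beta_J$. Put
$$\delta=\Psi_\bullet(\Lambda')\log^2N,\qquad u=N^{-1/2}\log^4N.$$
If $\delta\ge1$, any policy will do, so suppose $\delta<1$.

A *level* is a power of two $g\in[\delta,1]$. Let $h_j(g)$ be the largest power of two $h\le1/16$ with $C_{\rm H}(9h)^{\beta_j}\le g$. Then $h_j(g)\asymp g^{1/\beta_j}$, and $h_j(g)$ is nondecreasing in $j$.

Partition $\mathcal X$ and $\mathcal T$ into dyadic *$(j,g)$-cubes* $C$ and *$(j,g)$-intervals* $I$ of side $h_j(g)$. We write $C^+$ and $I^+$ for the union of a cell with all cells touching it. The *box* $A(C,I)$ consists of the points of $\mathcal X\times\mathcal T$ within distance $4h_j(g)$ of $C\times I$. For $j<j'$, a *$(j,j',g)$-tile* is the product of a $(j,g)$-cube and a $(j',g)$-interval.

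**Privacy mechanism.** Let $\mathcal A$ list all boxes, all sets $C^+\times\mathcal T$ and all tiles. Let $b\lesssim\log^3N$ be the largest number of entries that contain a common point. Each of the first $\lfloor n/2\rfloor$ sellers releases
$$\big(\mathbb 1_A(X,T),\ Y\mathbb 1_A(X,T)\big)_{A\in\mathcal A}\tag{2}$$
with independent Laplace noise of scale $4b/\varepsilon$ in each coordinate. The $\ell_1$ sensitivity is at most $4b$, so the release is $\varepsilon$-LDP. This is a multiscale version of the mechanism in [3, 19]. Averaging gives estimates $\hat\mu(A)$ of $\mu(A)$ and $\hat\nu(A)$ of $\nu(A)=\int_Af\,d\mu$.

**Pessimistic candidates.** A box $A$ of level $g$ is *reliable* if $\hat\mu(A)\ge2u/g$. In that case let $\hat f(A)$ be $\hat\nu(A)/\hat\mu(A)$ clipped to $[0,1]$. For a $(j,g)$-cube $C$, let $\hat m_{j,g}(C)$ be the largest $\hat f(A(C,I))$ over reliable boxes, or $-\infty$ if there is none.

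To define $\hat\pi_j(x)$, maximize $\hat f(A(C,I))-2g$ over all levels $g$ and all reliable $(j,g)$-boxes with $x\in C$. Return the midpoint of $I$, or $0$ if there is no such box.

**Disputed regions.** A $(j,g)$-cube $C$ is *certified* if
$$\hat\mu(C^+\times\mathcal T)\ge\frac{2u}{g\,\zeta_j\,h_j(g)}.$$
Consider a $(j,j',g)$-tile $C\times I'$, and let $C'$ be the $(j',g)$-cube containing $C$. The tile is *disputed* if $C$ is certified, $A(C',I')$ is reliable, and
$$\hat f(A(C',I'))\ge\hat m_{j,g}(C)+6g.$$
Let $R=R_{j,j',g}$ be the union of the enlargements $C^+\times I'^+$ of all disputed tiles. For each tile $S\subset R$, pick a disputed tile whose enlargement contains $S$, and set $\vartheta=\hat f(A(C',I'))-3g$ on $S$. Thus $\vartheta\in[-3,1]$.

**Proposition 1** (Conflicting predictions). *Suppose $|\hat\mu(A)-\mu(A)|\le u$ and $|\hat\nu(A)-\nu(A)|\le u$ for all $A\in\mathcal A$. Let $j<j'$ and let $g$ be a level.*

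*(a) If the instance is in $\mathcal F(\beta_j,\zeta_j)$, then $f\le\vartheta$ on $R_{j,j',g}$.*

*(b) If $f$ is $\beta_{j'}$-Hölder, then $f\ge\vartheta+g$ on $R_{j,j',g}$.*

Appendix C contains the proof. For a union of tiles $W\subset R$, the quantity
$$\theta(W)=\int_W(f-\vartheta)\,d\mu$$
is therefore at most $0$ in case (a) and at least $g\mu(W)$ in case (b).

**Pricing policy.** As in [5], a second round estimates linear functionals chosen in the first. For every triple $(j,j',g)$, each remaining seller releases $(Y-\vartheta(X,T))\mathbb 1_R(X,T)$ with Laplace noise of scale $5b/\varepsilon$. There are at most $b$ triples and each value lies in $[-1,4]$, so this is $\varepsilon$-LDP. Let $\hat\theta(R)$ be the average report.

Index $j$ is *refuted* if $\hat\theta(R_{j,j',g})>u$ for some $j'>j$ and some level $g$. We output $\hat\pi_j$ for the smallest unrefuted $j$.

**Theorem 2.** *For $\varepsilon\le1$, $N\ge N_0$ and every nonempty $\Lambda\subset[\beta_0,1]\times(0,1]$,*
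$$\Psi_{\rm SI}(\Lambda)\ \lesssim\ \mathcal R_{\rm SI}(\Lambda)\ \lesssim\ \Psi_{\rm SI}(\Lambda)\log^2N.$$
*The two-round protocol above attains the upper bound.*

The proof is in Appendix D.

## 3 Pricing policy without interaction

**Privacy mechanism.** The second half of the sellers can no longer be told the disputed regions. They release the noisy vector (2) as well, which gives estimates $\hat\mu_2$ and $\hat\nu_2$. For a union $W\subset R$ of $|W|$ tiles, put
$$\hat\theta(W)=\sum_{S\subset W}\big(\hat\nu_2(S)-\vartheta|_S\,\hat\mu_2(S)\big).$$

**Pricing policy.** Above each $(j,g)$-cube, keep only the tile of $R$ with the largest first-half estimate $\hat\mu$, if there is one. Call the union of the kept tiles $R^\circ$. Index $j$ is now refuted if
$$\hat\theta(W)>u\sqrt{|W|}$$
for some $j'>j$, some level $g$ and some $W\in\{R_{j,j',g},R^\circ_{j,j',g}\}$. We again output $\hat\pi_j$ for the smallest unrefuted $j$.

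**Theorem 3.** *For $\varepsilon\le1$, $N\ge N_0$ and every nonempty $\Lambda\subset[\beta_0,1]\times(0,1]$,*
$$\frac{\Psi_{\rm NI}(\Lambda)}{\sqrt{\log N}}\ \lesssim\ \mathcal R_{\rm NI}(\Lambda)\ \lesssim\ \Psi_{\rm NI}(\Lambda)\log^2N.$$
*The protocol above attains the upper bound without shared randomness. The lower bound allows shared randomness and a different mechanism for each seller.*

The proof is in Appendix E.

The two tests explain the form of $d_{\rm NI}$. With $h=h_j(g)$, summing over all of $R$ multiplies the noise by up to $h^{-d/2-\beta/(2\beta')}$. The alternative is to locate the logged prices first, which costs $h^{-(d-\beta)}$, and then to sum one tile per cube, which costs $h^{-d/2}$. Theorem 3 says that no mechanism improves on the better of these options by more than logarithmic factors.

All three values occur. For $d=1$ and $\beta'=1$, $d_{\rm NI}$ equals $(1+\beta)/2$ when $\beta\le1/3$, equals $1-\beta$ when $1/3\le\beta\le1/2$, and equals $1/2$ when $\beta\ge1/2$.

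If all pairs in $\Lambda$ share $\beta$, or all share $\zeta$, the first term of (1) dominates. Adaptation to either parameter alone therefore costs at most logarithms in both models. Substituting into (1) shows what happens when both are unknown.

**Corollary 4** (Two equally hard classes). *Let $\beta\in[\beta_0,1)$, $\delta_0=\psi(\beta,1,d)$ and $\zeta'=\delta_0^{(d+\alpha+1)(1/\beta-1)}$. Up to logarithmic factors, each of $\mathcal F(\beta,1)$ and $\mathcal F(1,\zeta')$ has minimax regret $\delta_0$ in both models, while their union has minimax regret*
$$\delta_0^{\ \min\left\{1,\ \frac{\beta(d+\alpha+2)}{\beta+\alpha+1+d_\bullet(\beta,1)}\right\}}.$$
*Hence the union has no polynomial cost if and only if $\beta(d+\alpha+1)\ge\alpha+1+d_\bullet(\beta,1)$.*

For $d=1$ and $\beta=1/2$ the rates are as follows. The last column is the rate for the class $\mathcal F(1/2,\zeta')$, which takes the worst value of both parameters.

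| | each class | union, SI | union, NI | $\mathcal F(1/2,\zeta')$ |
|---|---|---|---|---|
| $\alpha=0$ | $N^{-1/10}$ | $N^{-1/10}$ | $N^{-3/40}$ | $N^{-3/50}$ |
| $\alpha=1$ | $N^{-1/14}$ | $N^{-2/35}$ | $N^{-1/21}$ | $N^{-2/49}$ |

At $\beta=(\alpha+1)/(d+\alpha+1)$, the interactive exponent exceeds the non-interactive one by a factor of at least $1+d/(2\alpha+4)$. The ratio of the two exponents is thus unbounded in the dimension.

These results concern the worst case over the union. We do not determine the logarithmic factors, the regime $\varepsilon>1$, or the full trade-off between unequal guarantees on the individual classes.

## A Algorithm

**Algorithm 1** (Pessimism with refutation). The inputs are $\Lambda$, $\alpha$, $C_{\rm H}$, $\varepsilon$ and the model $\bullet$.

1. Form $\Lambda'$, $\delta$ and $u$. Collect the noisy vectors (2) from the first half of the sellers.
2. Compute the candidates $\hat\pi_j$, the regions $R_{j,j',g}$ and their thresholds $\vartheta$.
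3. Use the second half to run the tests of Section 2 (SI) or Section 3 (NI).
4. Return $\hat\pi_j$ for the smallest unrefuted $j$. Index $J$ is never refuted.

## B Technical lemmas

**Lemma 5.** *A sum of $K$ independent centred Laplace variables with scales at most $v$ exceeds $t$ in absolute value with probability at most $2\exp(-\min\{t^2/(8Kv^2),\,t/(4v)\})$.*

This is the Chernoff bound, since each moment generating function is at most $e^{2s^2v^2}$ for $|s|\le1/(2v)$.

**Lemma 6** (Theorem 4.1 in [20]). *For fixed symmetric $q\times q$ matrices $Z_j$ and independent uniform signs $\epsilon_j$,*
$$\Pr\Big(\lambda_{\max}\Big(\sum_j\epsilon_jZ_j\Big)\ge t\Big)\le q\exp\Big(-\frac{t^2}{2\|\sum_jZ_j^2\|}\Big).$$

**Lemma 7** ([7]). *If $FF^*\preceq GG^*$, then $F=GW$ for some $W$ with $\|W\|\le1$.*

The next lemma is a form of the contraction inequality of [8].

**Lemma 8.** *Let $M$ be $\varepsilon$-LDP with $\varepsilon\le1$, and let $\lambda=M(\cdot\mid z_0)$ for a fixed record $z_0$. For every law $D$, the density $q_D=d(MD)/d\lambda$ lies in $[e^{-\varepsilon},e^\varepsilon]$, and*
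$$e\int(q_D-q_{D'})^2d\lambda\le16\varepsilon^2\,\mathrm{TV}(D,D')^2.\tag{3}$$
*The transcripts of an SI protocol under $D$ and $D'$ are at total variation distance at most $3\sqrt N\,\mathrm{TV}(D,D')$.*

*Proof.* The first claim follows by integrating the LDP inequality. The measure $D-D'$ is $\mathrm{TV}(D,D')$ times a difference of two laws. Hence $|q_D-q_{D'}|\le2\sinh(\varepsilon)\mathrm{TV}(D,D')$, and $4e\sinh^2\varepsilon\le16\varepsilon^2$ gives (3).

The left side of (3) dominates $\chi^2(MD\|MD')$, and therefore the KL divergence. The chain rule and Pinsker's inequality give the last claim. □

## C Proof of Proposition 1

Let $A$ be a $(j,g)$-box. If $\mu(A)\ge3u/g$, then $A$ is reliable. If $A$ is reliable, then $\mu(A)>0$, and $\bar f=\nu(A)/\mu(A)$ satisfies
$$|\hat\nu(A)-\bar f\hat\mu(A)|\le2u\le g\hat\mu(A).$$
The diameter of $A$ is at most $9h_j(g)$. So whenever $f$ is $\beta_j$-Hölder,
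$$|\hat f(A)-f(z)|\le2g\quad\text{for every reliable $(j,g)$-box $A$ and every }z\in A.\tag{4}$$

(a) Let $C\times I'$ be disputed, and put $h=h_j(g)$. Certification gives $P(C^+)\ge u/(g\zeta_jh)$. Pick $x_0\in C^+\cap\operatorname{supp}P$, and let $I$ be the $(j,g)$-interval containing $t^\dagger(x_0)$. Since $B_{3h}(x_0)\supset C^+$, Assumption 3 at radius $3h$ gives
$$\mu(A(C,I))\ge6\zeta_jhP(C^+)\ge6u/g.$$
This box is therefore reliable, and (4) gives $f^*(x_0)\le\hat m_{j,g}(C)+2g$. By Hölder continuity, on all of $C^+\times\mathcal T$ we have
$$f\le\hat m_{j,g}(C)+3g\le\hat f(A(C',I'))-3g.$$

(b) We have $C^+\times I'^+\subset A(C',I')$. On this set, (4) with index $j'$ gives $f\ge\hat f(A(C',I'))-2g$. □

## D Proof of Theorem 2

### D.1 Proof of Upper Bound

The argument applies to both models, apart from the proof of (9).

**Reduction to $\Lambda'$.** Every class indexed by $\Lambda$ is contained in one indexed by $\Lambda'$. The exponents in (1) are Lipschitz in $(\beta,\beta')$, and the bases $1\vee\zeta^2N$ are continuous in $\zeta$ and lie in $[1,N]$. Rounding the smoothness by at most $1/\log N$ therefore gives $\Psi_\bullet(\Lambda')\lesssim\Psi_\bullet(\Lambda)$. It suffices to prove $\mathbb E\,\mathrm{Reg}\lesssim\delta$ when $\delta<1$.

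Let $\psi(\beta,\zeta,\bar d)$ be any term of $\Psi_\bullet(\Lambda')$, and put $E=1+(1+\alpha+\bar d)/\beta\ge2$. The definition of $\delta$ gives $u\le\zeta\delta^E$. Hence, for every level $g$,
$$\frac{u}{\zeta\,g^{1+(1+\alpha+\bar d)/\beta}}\le\Big(\frac\delta g\Big)^2.\tag{5}$$
In particular $h_j(g)^{-d-1}\lesssim1/u$, so $|\mathcal A|\lesssim\sqrt N\log^3N$.

**The good event.** Let $\mathcal E$ be the event that the hypothesis of Proposition 1 holds and that every test statistic satisfies $|\hat\theta(W)-\theta(W)|\le u$ (SI) or $|\hat\theta(W)-\theta(W)|\le u\sqrt{|W|}$ (NI). For the test statistics, condition on the first half of the sample.

Put $K=|W|$ for an NI test statistic and $K=1$ for every other estimate. Each error has two parts.

- The sampling part is a centred average of bounded i.i.d. variables, which Hoeffding's inequality controls.
- The noise part is a sum of at most $2Kn$ independent Laplace variables of scale $O(b/(n\varepsilon))$, which Lemma 5 controls.

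Since $Nu^2/b^2\gtrsim\log^2N$, each part exceeds $u\sqrt K/2$ with probability at most $2e^{-c\log^2N}$ for a constant $c>0$. A union bound gives $\Pr(\mathcal E^c)\le1/N\le\delta$. We work on $\mathcal E$ from now on.

**Regret at one level.** Let the instance belong to $\mathcal F(\beta_{j'},\zeta_{j'})$. By Proposition 1(a), $j'$ is not refuted. The selected index $j$ therefore satisfies $j\le j'$, and $f$ is $\beta_j$-Hölder. By (4),
$$f(x,\hat\pi_j(x))\ge\hat m_{j,g}(C)-2g\quad\text{for every $(j,g)$-cube }C\ni x.\tag{6}$$
Write $\mathrm{gap}(x)=f^*(x)-f(x,\hat\pi_j(x))$. We claim that, for every level $g$,
$$Q(\mathrm{gap}>10g)\lesssim(\delta/g)^2.\tag{7}$$

Put $h=h_j(g)$ and $h'=h_{j'}(g)$. Assumption 2 implies $\operatorname{supp}Q\subset\operatorname{supp}P$. If $x\in\operatorname{supp}Q$ lies in a dyadic cube $C$ of side $r\le1/2$, then $C\subset B_r(x)\cap\mathcal X\subset C^+$. Consequently
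$$P(C^+)\gtrsim r^\alpha Q(C),\qquad\mu\big(B_r(x)\times[t^\dagger(x)-r,t^\dagger(x)+r]\big)\gtrsim\zeta_{j'}r^{1+\alpha}Q(C).\tag{8}$$

Take $x\in\operatorname{supp}Q$ with $\mathrm{gap}(x)>10g$. Let $C\subset C'$ be its cubes of sides $h$ and $h'$, and let $I'$ be the $(j',g)$-interval containing $t^\dagger(x)$.

*Case 1: $A(C',I')$ is not reliable.* Its mass is below $3u/g$, so (8) gives $Q(C')\lesssim u/(g\zeta_{j'}h'^{1+\alpha})$. There are $h'^{-d}$ cubes. By (5), those arising in this case have total mass $\lesssim(\delta/g)^2$.

If $j=j'$, this is the only case, because otherwise (4) and (6) give $\mathrm{gap}(x)\le4g$. So let $j<j'$.

*Case 2: $C$ is not certified.* Then $P(C^+)\le3u/(g\zeta_jh)$. By (8) and (5), these cubes also have total mass $\lesssim(\delta/g)^2$.

*Case 3: neither of the above holds.* By (4) and (6),
$$\hat f(A(C',I'))\ge f^*(x)-2g>\hat m_{j,g}(C)+6g,$$
so $C\times I'$ is disputed.

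For each $(j,g)$-cube $\tilde C$, let $a(\tilde C)$ be the largest $\mu$-mass of a tile of $R$ above it, or $0$ if there is none. Put $\Gamma=\sum_{\tilde C}a(\tilde C)\le\mu(R)$. By (8) with $r=h$,
$$\zeta_{j'}h^{1+\alpha}Q(C)\lesssim\mu(C^+\times I'^+)\le3\sum_{\tilde C\subset C^+}a(\tilde C).$$
The cubes of Case 3 thus have total mass $\lesssim\Gamma/(\zeta_{j'}h^{1+\alpha})$. By (5), the claim (7) follows once we show
$$g\Gamma\lesssim u\,h^{-d_\bullet(\beta_j,\beta_{j'})}.\tag{9}$$
In the SI protocol, $j$ being unrefuted gives $\theta(R)\le2u$. Proposition 1(b) gives $g\Gamma\le g\mu(R)\le\theta(R)$. This proves (9).

**Conclusion.** Summing over the dyadic levels,
$$\mathrm{Reg}(\hat\pi_j)\le20\delta+\sum_g20g\,Q(\mathrm{gap}>10g)\lesssim\delta.\qquad□$$

### D.2 Construction of problem instances

One family serves all the lower bounds. Let $C_d=6\cdot4^d$. Fix $\ell\in(0,1/(8C_d)]$, small enough that $\ell^\alpha\le3^{-d}$ if $\alpha>0$. The family is indexed by $\beta$, $\zeta'$, a scale $h\le\ell/8$, an integer $1\le p\le\ell/(8h)$ and a nuisance size $\sigma\ge0$. Put
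$$\Delta=\frac{(C_{\rm H}\wedge1)\,\ell}{24}\,h^\beta,\qquad\omega=C_d\zeta'h\le\frac14,\qquad\varrho=(3h)^\alpha.$$

**Context grid.** The *sites* are the cubes $2hv+[0,h]^d$ with $v\in\{0,\dots,2\lfloor\ell/(4h)\rfloor-1\}^d$. Group consecutive sites along the first axis into $k\asymp h^{-d}$ pairs.

**Price grid.** The *baseline* is $[0,h]$. The $2p$ *slots* are $\ell/2+a\ell/(4p)+[0,h]$ for $0\le a<2p$. Group them into $p$ pairs. Any two of these $2p+1$ intervals are at distance at least $\ell/(8p)\ge h$.

**Layout.** A *layout* labels one site of each pair *light* and the other *heavy*. It also labels one slot of each pair *high* and the other *low*. Light sites are indexed by $j\in[k]$ and high slots by $a\in[p]$.

A *patch* is the product of a site with the baseline or a slot. The $kp$ patches of type light × high are *signal patches*. The other site × slot patches are *mask patches*.

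**Context and price distributions.** The law $Q$ is uniform on the union of the sites. The density $dP/dQ$ is $\varrho$ on light sites and $2-\varrho$ on heavy sites. Given $w\in[p]^k$, the logging policy picks an interval with the probabilities below, and then a uniform price in it.

| | baseline | each low slot | high slot $a$ |
|---|---|---|---|
| heavy site | $1/2$ | $1/(4p)$ | $1/(4p)$ |
| light site $j$ | $3/4-\omega$ | $1/(4p)$ | $\omega\,\mathbb 1\{a=w_j\}$ |

Each logged signal patch has mass
$$m=\frac{\omega\varrho}{2k}\asymp\zeta'h^{1+\alpha+d}.$$

**Reward distributions.** Rewards are Bernoulli. Given $s\in[-1,1]^k$ and a number $\xi_\kappa\in[-1,1]$ for each mask patch $\kappa$, the mean is

- $1/2$ on the baseline;
- $1/2+s_j\Delta$ on the signal patches of light site $j$;
- $1/2\pm\Delta+\sigma\xi_\kappa/\mu(\kappa)$ on the mask patch $\kappa$, with $+$ for a high slot and $-$ for a low slot.

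The last perturbation has size at most $\eta:=8kp\sigma/\varrho$. We require $\eta\le\Delta/2$.

This defines $f$ on the union $\mathcal U$ of the patches. For an exponent $\bar\beta$ at which $f$ is Hölder on $\mathcal U$, we use McShane's extension
$$f(z)=0\vee\max_{z'\in\mathcal U}\big\{f(z')-C_{\rm H}\|z-z'\|^{\bar\beta}\big\}.\tag{10}$$
It agrees with $f$ on $\mathcal U$, satisfies Assumption 1 with exponent $\bar\beta$, and does not affect the law of the data.

**Lemma 9.** *Let $s\in\{\pm1\}^k$ and $\eta\le\Delta/2$.*

*(a) With $\bar\beta=\beta$, the instance is in $\mathcal F(\beta,\zeta')$. If $s\equiv-1$, it is in $\mathcal F(\beta,1)$.*

*(b) Let $s\equiv1$, $\beta<\beta'\le1$, $p\le h^{-\beta/\beta'}$ and $2\eta\le C_{\rm H}h^{\beta'}$. With $\bar\beta=\beta'$, the instance is in $\mathcal F(\beta',\zeta')$.*

*(c) Let $\Phi_j$ be the fraction of light site $j$ on which $\pi\le\ell/4$. In both cases,*
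$$\mathrm{Reg}(\pi)\ge\frac\Delta{4k}\sum_{j=1}^k\big(\Phi_j\mathbb 1\{s_j=1\}+(1-\Phi_j)\mathbb 1\{s_j=-1\}\big).$$

The proof is in Appendix D.4.

### D.3 Proof of Lower Bound

Fix any layout, and take $p=1$ and $\sigma=0$. Flipping one $s_j$ moves $D$ by $2m\Delta$ in total variation. Flipping all of them moves it by $2km\Delta$. Let $c_1$ be a small constant.

**First term of (1).** Given $(\beta,\zeta)\in\Lambda$, take $\zeta'=\zeta$ and $h=c_1\psi(\beta,\zeta,d)^{1/\beta}$. Then $m\Delta\sqrt N\lesssim c_1$. By Lemma 8, sign vectors that differ in one coordinate give transcripts at total variation distance at most $1/2$.

Average Lemma 9(c) over uniform $s$. Each summand has expectation at least $1/4$, so the worst-case regret is at least $\Delta/16\gtrsim\psi(\beta,\zeta,d)$.

**Second term of (1).** Given $(\beta,\zeta),(\beta',\zeta')\in\Lambda$ with $\beta<\beta'$, take $h=c_1\psi(\beta,\zeta',0)^{1/\beta}$. Then $km\Delta\sqrt N\lesssim c_1$.

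The instance with $s\equiv-1$ is in $\mathcal F(\beta,1)\subset\mathcal F(\beta,\zeta)$, and the one with $s\equiv1$ is in $\mathcal F(\beta',\zeta')$. Their transcripts are at distance at most $1/2$. By Lemma 9(c), one of them has expected regret at least $\Delta/16\gtrsim\psi(\beta,\zeta',0)$. □

### D.4 Proof of Lemma 9

**Smoothness.** Values of $f$ on $\mathcal U$ differ by at most $3\Delta\le C_{\rm H}h^\beta$, and distinct patches are at distance at least $h$. This gives the exponent $\beta$.

In case (b), two patches with the same price interval differ by at most $2\eta\le C_{\rm H}h^{\beta'}$. Patches with different price intervals are at distance at least $\ell/(8p)$, and
$$C_{\rm H}(\ell/(8p))^{\beta'}\ge C_{\rm H}\ell h^\beta/8\ge3\Delta.$$

**Optimal prices and part (c).** Let $z=(x,t)$ with $x$ in a site, and let $z'=(x',t')\in\mathcal U$. Then $(x,t')\in\mathcal U$ too. The term of $z'$ in (10) is therefore at most $f(x,t')$, so $f^*(x)$ is attained on the baseline or on a slot. The same term is at most $1/2-\Delta$ when $|t-t'|\ge\ell/8$, because $C_{\rm H}\ell/8\ge3\Delta$.

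It follows that:

- at a heavy site, some high slot is optimal;
- at a light site with $s_j=1$, every high slot is optimal, and each $t\le\ell/4$ loses at least $\Delta$;
- at a light site with $s_j=-1$, the baseline is optimal, and each $t>\ell/4$ loses at least $\Delta/2$.

Each site has $Q$-mass $1/(2k)$, which proves (c).

**Two geometric facts.** Let $x$ be in a site.

(G1) If $r\ge3h$, then $B_r(x)$ contains at least a fraction $3^{-d}$ of the site pairs that it meets. Indeed, on each axis it contains the projection of at least one pair, and it meets at most two more projections than it contains.

(G2) If $r<3h$, then $B_r(x)$ meets at most $4^d$ sites. Its intersection with the site of $x$ has the largest volume, since that site is either the only one met or is contained in the ball.

**Transfer exponent.** For $r\le3h$, we have $P\ge\varrho Q\ge r^\alpha Q$. For $r\ge\ell$, the ball has full mass under both laws.

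Let $3h<r<\ell$. Each pair has mass $1/k$ under both laws, so (G1) gives $P(B_r(x))\ge3^{-d}Q(B_r(x))$. This suffices if $\alpha>0$, by the choice of $\ell$. If $\alpha=0$, then $P=Q$.

**Exploration.** Choose $t^\dagger$ in an optimal interval. At a light site with $s_j=1$, choose it in slot $w_j$. Let $I=[t^\dagger-r,t^\dagger+r]$. If $\ell\le r\le1/2$, then $I$ contains every logged price, and Assumption 3 holds with coefficient $1$. So let $r<\ell$.

If $t^\dagger$ is in the baseline, then at every site $I$ has logging probability at least $\frac12\min(1,r/h)\ge2r$. The coefficient is again $1$.

Now let $t^\dagger$ be in a slot. At a heavy site, the logging law on $[\ell/2,\ell]$ has period $\ell/(4p)$ and mass $1/(4p)$ per period. The set $I\cap[\ell/2,\ell]$ has length at least $r/2$. Count full periods if $r\ge\ell/(2p)$, and use only the slot of $t^\dagger$ otherwise. In either case, $I$ has logging probability at least
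$$r/(4\ell)\ge2C_dr\quad\text{at every heavy site.}$$
If $r\ge3h$, or if $x$ is in a heavy site, then (G1) and (G2) show that heavy sites carry at least a fraction $1/C_d$ of $P(B_r(x))$. The coefficient is again $1$.

It remains to treat a light site with $s_j=1$ and $r<3h$. On the heavy part of the ball, $I$ has logging probability at least $2r$. By (G2), the site of $x$ carries at least a fraction $4^{-d}$ of the light part. There $I$ has logging probability at least
$$\omega\min(1,r/h)\ge\omega r/(3h)=4^d\cdot2\zeta'r.$$
Adding the two parts gives Assumption 3 with coefficient $\zeta'$. This last case does not arise when $s\equiv-1$. □

## E Proof of Theorem 3

### E.1 Proof of Upper Bound

We keep the notation of Appendix D.1, where only (9) remains to be proved. Since $j$ is unrefuted, Proposition 1(b) gives
$$g\mu(W)\le\theta(W)\le2u\sqrt{|W|}\quad\text{for }W\in\{R,R^\circ\}.$$

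For $W=R$, use $|R|\le h^{-d}/h'$ and $h'\asymp h^{\beta_j/\beta_{j'}}$. This gives
$$g\Gamma\lesssim uh^{-d/2-\beta_j/(2\beta_{j'})}.$$

For $W=R^\circ$, we have $|R^\circ|\le h^{-d}$. The tile kept above $\tilde C$ has mass at least $a(\tilde C)-2u$, so $\Gamma\le\mu(R^\circ)+2uh^{-d}$. Since $g\asymp h^{\beta_j}$,
$$g\Gamma\lesssim u\big(h^{-d/2}+h^{-(d-\beta_j)}\big).$$
The smaller of the two bounds is (9). □

### E.2 Proof of Lower Bound

We use the family of Appendix D.2, with all $s_j$ equal to one number $s\in[-1,1]$. Draw the following independently of each other and of the seed:

- a uniform layout;
- a uniform $w\in[p]^k$;
- i.i.d. variables $\xi_\kappa$ with density $\frac{15}{16}(1-\xi^2)^2$ on $[-1,1]$.

Given the seed and the layout, let $\bar{\mathbb P}_s$ be the law of the reports, averaged over $(w,\xi)$. Put
$$\Xi=m\Delta\sqrt{k/p},\qquad\tau=32\log(8kp).$$

**Proposition 10** (Indistinguishable mixtures). *Assume $\sigma>0$, $\eta\le\Delta/2$, and either $p=1$ or $4m\sqrt N\le1$. For every NI protocol and every value of the seed, with probability at least $1/2$ over the layout,*
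$$\mathrm{TV}(\bar{\mathbb P}_1,\bar{\mathbb P}_{-1})\le\Xi\Big(11\tau\sqrt N+\frac{34}\sigma\Big).$$

The proof is in Appendices E.3–E.5. We first deduce the lower bound from it.

The first term of (1) is covered by Theorem 2. For the second, fix $(\beta,\zeta),(\beta',\zeta')\in\Lambda$ with $\beta<\beta'$, and put
$$\gamma=d-d_{\rm NI}(\beta,\beta')=\max\Big\{\min\Big(\frac d2,\beta\Big),\ \frac d2-\frac\beta{2\beta'}\Big\},\qquad E=\beta+\alpha+1+d-\gamma.$$
For a small constant $c_1$, choose
$$h=c_1\big(1\vee\zeta'\sqrt N\log N\big)^{-1/E},\qquad p=1\vee\Big\lfloor\frac\ell8h^{2\gamma-d}\Big\rfloor,\qquad\sigma=200\,\Xi.$$
Since $\beta/E\le1/2$, we have $h^\beta\ge c_1\psi(\beta,\zeta',d_{\rm NI})/\sqrt{\log N}$. It suffices to show $\mathcal R_{\rm NI}(\Lambda)\gtrsim h^\beta$.

Because $0\le d-2\gamma\le\beta/\beta'$, we have $p\le\min\{h^{-\beta/\beta'},\ell/(8h)\}$ and $\sqrt{k/p}\asymp h^{-\gamma}$. Hence, with constants independent of $c_1$,
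$$\Xi\asymp\zeta'h^E\le\frac{c_1}{\sqrt N\log N},\qquad\eta=800\,\omega p\Delta\sqrt{k/p}\ \lesssim\ \zeta'h^{-\gamma}\cdot hp\Delta.\tag{11}$$
Let $c_2$ be another small constant.

**Case 1: $\zeta'>c_2h^\gamma$.** By (11), $c_2h^{\beta+\alpha+1+d}\le N^{-1/2}$. Hence $h^\beta\lesssim\psi(\beta,\zeta,d)$, and Theorem 2 already gives the bound.

**Case 2: $\zeta'\le c_2h^\gamma$.** We have $hp\Delta\le\Delta$. We also have
$$hp\Delta\le h^{1+\beta-\beta/\beta'}\le h^{\beta'},$$
because $(1-\beta')(1-\beta/\beta')\ge0$. For small $c_2$, (11) therefore gives $\eta\le\Delta/2$ and $2\eta\le C_{\rm H}h^{\beta'}$. By Lemma 9, the prior with $s=-1$ is supported on $\mathcal F(\beta,\zeta)$, and the prior with $s=1$ is supported on $\mathcal F(\beta',\zeta')$.

If $p>1$, then $\gamma<d/2$, which forces $\gamma\ge\beta$. In that case $m\asymp\Xi h^{\gamma-\beta}\le\Xi$, so $4m\sqrt N\le1$ for small $c_1$. Moreover $\tau\lesssim\log N$ once $N_0\ge1/c_1$.

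For small $c_1$, Proposition 10 and (11) now give $\mathrm{TV}(\bar{\mathbb P}_1,\bar{\mathbb P}_{-1})\le1/2$ with probability at least $1/2$ over the layout.

Given the seed and the layout, $k^{-1}\sum_j\Phi_j$ is a $[0,1]$-valued function of the reports. By Lemma 9(c), the two Bayes regrets sum to at least
$$\frac\Delta4\,\mathbb E\big[1-\mathrm{TV}(\bar{\mathbb P}_1,\bar{\mathbb P}_{-1})\big]\ge\frac\Delta{16}\gtrsim h^\beta.\qquad□$$

### E.3 Masking the signal directions

Fix the seed. For a fixed record $z_0$, let $\lambda_i=M_i(\cdot\mid z_0)$. For a signed measure $v$ on records, write $v^{(i)}=d(M_iv)/d\lambda_i$. As in [1, 9], we describe the protocol by a quadratic form:
$$\langle v,v'\rangle_i=e\int v^{(i)}v'^{(i)}d\lambda_i,\qquad\langle v,v'\rangle=\sum_{i=1}^n\langle v,v'\rangle_i.$$
Because the protocol is non-interactive, this form does not depend on the layout. By (3), a difference of two laws has norm at most $B:=4\sqrt N$.

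For each site × slot patch $\kappa$, let
$$r_\kappa=\mathrm{Unif}(\kappa)\otimes\big(\mathrm{Ber}(1)-\mathrm{Ber}(0)\big).$$
This is the direction that raises the reward on $\kappa$. Each $r_\kappa$ has norm at most $B$, but their Gram matrix can have a large operator norm. The next lemma shows that the mask patches can imitate the part responsible for this. Its first step is a ridge version of the uniform sampling idea used in randomized linear algebra [6].

**Lemma 11.** *With probability at least $1/2$ over the layout, there is a matrix $L$ with $\|L\|^2\le15$ such that the measures*
$$\rho_\iota=r_\iota-\sum_{\kappa\text{ mask}}L_{\kappa\iota}\,r_\kappa,\qquad\iota\text{ a signal patch},$$
*have a Gram matrix of operator norm at most $(B\tau)^2$.*

*Proof.* Let $\mathcal H$ be the span of the $r_\kappa$ modulo vectors of norm zero. Its dimension is at most $4kp$.

*Step 1: halving.* Let $G_j^\pm$ be fixed linear maps into $\mathcal H$, each of norm at most $B'$. Given independent uniform signs $\epsilon_j$, form the block rows $G_{\rm in}=[G_j^{\epsilon_j}]_j$ and $G_{\rm out}=[G_j^{-\epsilon_j}]_j$. We claim that, except with probability $4kp\,e^{-\tau/16}$,
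$$G_{\rm in}=G_{\rm out}L'+F\quad\text{with }\|L'\|\le\sqrt3,\quad\|F\|\le B'\sqrt\tau.\tag{12}$$

To see this, put
$$A_j^\pm=G_j^\pm G_j^{\pm*},\qquad\Sigma=\sum_j(A_j^++A_j^-)+\tau B'^2\,\mathrm{Id},\qquad\tilde A_j^\pm=\Sigma^{-1/2}A_j^\pm\Sigma^{-1/2}.$$
Then $\|\tilde A_j^\pm\|\le1/\tau$, so
$$\sum_j(\tilde A_j^+-\tilde A_j^-)^2\preceq\frac2\tau\sum_j(\tilde A_j^++\tilde A_j^-)\preceq\frac2\tau\,\mathrm{Id}.$$
Lemma 6 with $t=1/2$ shows that, except with the stated probability, $G_{\rm in}G_{\rm in}^*-G_{\rm out}G_{\rm out}^*\preceq\Sigma/2$. This rearranges to
$$G_{\rm in}G_{\rm in}^*\preceq3G_{\rm out}G_{\rm out}^*+\tau B'^2\,\mathrm{Id}.$$
Lemma 7, applied to the block row $[\sqrt3\,G_{\rm out},\ B'\sqrt\tau\,\mathrm{Id}]$, gives (12).

*Step 2: slots.* For a site $x$, let $G_x^{\rm hi},G_x^{\rm lo}:\mathbb R^p\to\mathcal H$ have as columns the $r_\kappa$ of its high and low patches. Apply (12) with the slot labels as signs, once for each of the $2k$ sites. This gives
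$$G_x^{\rm hi}=G_x^{\rm lo}L_x+F_x,\qquad\|L_x\|\le\sqrt3,\quad\|F_x\|\le B\sqrt\tau.$$

*Step 3: sites.* Condition on slot labels for which Step 2 succeeds. The maps $F_x$ do not depend on the site labels. So (12) applies again, with the site labels as signs:
$$[F_x]_{x\text{ light}}=[F_x]_{x\text{ heavy}}L'+F',\qquad\|L'\|\le\sqrt3,\quad\|F'\|\le B\tau.$$
For $y=(y_x)_{x\text{ light}}$ and $y'=L'y$, we obtain
$$\sum_{x\text{ light}}G_x^{\rm hi}y_x=\sum_{x\text{ light}}G_x^{\rm lo}L_xy_x+\sum_{x\text{ heavy}}\big(G_x^{\rm hi}y'_x-G_x^{\rm lo}L_xy'_x\big)+F'y.$$
The two sums on the right involve only mask patches. Define $Ly$ to be their coefficient vector. Then $\|Ly\|^2\le(3+3+9)\|y\|^2$, and the $\rho_\iota$ are the columns of $F'$.

The total failure probability is at most $(2k+1)\,4kp\,(8kp)^{-2}\le1/2$. □

### E.4 Second moments for product laws

Let $q(D)=\prod_iD^{(i)}$ be the density of the $n$ reports with respect to $\lambda=\bigotimes_i\lambda_i$. Its derivative in a direction $\rho$ is
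$$\dot q(D;\rho)=\sum_i\rho^{(i)}\prod_{i'\ne i}D^{(i')}.$$

**Lemma 12.** *Let $v_\iota$ and $\rho_\iota$ be signed measures of total mass zero, indexed by a set of size $kp$, with $\|v_\iota\|\le1$. Let $G$ be the Gram matrix of the $\rho_\iota$. There is a matrix $K\succeq0$, depending only on the $v_\iota$ and the mechanisms, with $\operatorname{tr}K\le e^2kp$, such that for every law $D$ and every vector $c$,*
$$\int\frac{\big(\sum_\iota c_\iota\,q(D+v_\iota)\big)^2}{q(D)}\,d\lambda\le c^\top Kc,\qquad\int\frac{\big(\sum_\iota\dot q(D+v_\iota;\rho_\iota)\big)^2}{q(D)}\,d\lambda\le\operatorname{tr}(GK).$$

*Proof.* For $U\subset[n]$, let $K_U(\iota,\iota')=\prod_{i\in U}\langle v_\iota,v_{\iota'}\rangle_i$. This matrix is positive semidefinite by the Schur product theorem. Put $K=\sum_U2^{|U|}K_U$. Its diagonal entries are $\prod_i(1+2\langle v_\iota,v_\iota\rangle_i)\le e^2$.

Expanding the products writes each of the two sums as $\sum_UH_U\prod_{i\notin U}D^{(i)}$. Here $H_U$ depends only on the reports in $U$, and it has $\lambda_i$-integral zero in each of them. Distinct terms are therefore orthogonal for the weight $1/q(D)$. Since $D^{(i)}\ge1/e$, each integral in the lemma is at most $\sum_Ue^{|U|}\int H_U^2\,d\lambda$.

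For the first sum, $H_U=\sum_\iota c_\iota\prod_{i\in U}v_\iota^{(i)}$, so $e^{|U|}\int H_U^2\,d\lambda=c^\top K_Uc$. Summing over $U$ gives the first bound.

For the second sum,
$$H_U=\sum_{i\in U}\sum_\iota\rho_\iota^{(i)}\prod_{i'\in U\setminus\{i\}}v_\iota^{(i')}.$$
Let $G_i$ be the Gram matrix of the $\rho_\iota$ under $\langle\cdot,\cdot\rangle_i$. The Cauchy–Schwarz inequality gives
$$e^{|U|}\int H_U^2\,d\lambda\le|U|\sum_{i\in U}\operatorname{tr}\big(G_iK_{U\setminus\{i\}}\big).$$
All such traces are nonnegative, and $|U|\le2^{|U|-1}$. The sum over $U$ is thus at most $\sum_i\operatorname{tr}(G_iK)=\operatorname{tr}(GK)$. □

### E.5 Proof of Proposition 10

Under an arbitrary mechanism the mixtures do not factor over sites, an obstacle also met in [12]. We avoid it by differentiating in $s$ and resampling one $w_j$ at a time.

Fix a layout for which the conclusion of Lemma 11 holds. The matrix $L$ does not depend on $(s,w,\xi)$. Let $D=D_{s,w,\xi}$ be the law of one record, so that $\bar{\mathbb P}_s$ has density $\bar q_s=\mathbb E_{w,\xi}\,q(D)$. By construction,
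$$\partial_sD=m\Delta\sum_jr_{(j,w_j)},\qquad\partial_{\xi_\kappa}D=\sigma r_\kappa.$$
The density $q(D)$ is a polynomial in $(s,\xi)$, so we may differentiate under the expectation.

**Resampling.** For a signal patch $\iota=(j,a)$, let
$$v_\iota=m\big(\mathrm{Unif}(j,a)-\mathrm{Unif}(j,w_j)\big)\otimes\mathrm{Ber}(\tfrac12+s\Delta).$$
Then $D+v_\iota$ is the law of a record when $w_j$ is replaced by $a$. The measure $v_\iota$ does not depend on $\xi$. It vanishes if $p=1$, and otherwise $\|v_\iota\|\le4m\sqrt N\le1$.

Since $w_j$ is uniform and independent of the other parameters,
$$\partial_s\bar q_s=\frac{m\Delta}p\,\mathbb E_{w,\xi}\sum_\iota\dot q(D+v_\iota;r_\iota).$$

**Moving the masked part onto the prior.** Substitute $r_\iota=\rho_\iota+\sum_\kappa L_{\kappa\iota}r_\kappa$, and note that
$$\dot q(D+v_\iota;r_\kappa)=\sigma^{-1}\partial_{\xi_\kappa}q(D+v_\iota).$$
Integrate by parts in $\xi_\kappa$, as in the van Trees inequality [10]. The prior density vanishes at $\pm1$, so the derivative becomes multiplication by $Z_\kappa=4\xi_\kappa/(1-\xi_\kappa^2)$. The $Z_\kappa$ are independent, with mean $0$ and variance $10$. With $c=\sigma^{-1}L^\top Z$,
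$$\partial_s\bar q_s=\frac{m\Delta}p\,\mathbb E_{w,\xi}\Big[\sum_\iota\dot q(D+v_\iota;\rho_\iota)+\sum_\iota c_\iota\,q(D+v_\iota)\Big].$$

**Conclusion.** For any function $H$, we have $\int|H|\,d\lambda\le(\int H^2/q(D)\,d\lambda)^{1/2}$. Apply this and Lemma 12 for each $(w,\xi)$. The matrix $K$ does not depend on $\xi$, so Lemma 11 gives
$$\operatorname{tr}(GK)\le(B\tau)^2e^2kp,\qquad\mathbb E_\xi\,c^\top Kc=\frac{10}{\sigma^2}\operatorname{tr}(L^\top LK)\le\frac{150\,e^2kp}{\sigma^2}.$$
By Jensen's inequality,
$$\int|\partial_s\bar q_s|\,d\lambda\le\frac{m\Delta}p\,e\sqrt{kp}\,\Big(B\tau+\frac{\sqrt{150}}\sigma\Big)\le\Xi\Big(11\tau\sqrt N+\frac{34}\sigma\Big).$$
Finally,
$$\mathrm{TV}(\bar{\mathbb P}_1,\bar{\mathbb P}_{-1})\le\frac12\int_{-1}^1\int|\partial_s\bar q_s|\,d\lambda\,ds.$$
This proves Proposition 10, and with it Theorem 3. □
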